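# Copositivity detection by ω-subdivision: termination without exhaustivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Eichfelder proved that their copositivity test, based on a difference-of-convex (d.c.) decomposition, terminates if the subdivision is exhaustive and the matrix is not on the boundary of the copositive cone. We remove the first hypothesis and replace the second by a necessary and sufficient condition. We assume exact arithmetic and a fixed decomposition whose convex part is positive on the standard simplex, which can always be arranged. Off the boundary, pure ω-subdivision stops after $O(n^2(1+\log\kappa))$ loops, where $n$ is the order of the matrix and $\kappa$ is an explicit condition number. On the boundary, it stops if and only if a rank condition holds at every zero; otherwise no subdivision rule succeeds with the same tests. Finally, one additional linear program per subdivision yields a variant that decides every symmetric matrix, with a bound of the same form.

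**Keywords** copositive matrices · d.c. decomposition · branch-and-bound · ω-subdivision

**Mathematics Subject Classification** 15B48 · 90C20 · 90C26

## 1 Preliminaries

### 1.1 Introduction

A symmetric $n\times n$ matrix $Q$ is copositive if the minimum $\alpha_Q$ of $x^\top Qx$ over the standard simplex is nonnegative. Recognizing such matrices is co-NP-complete [14]. Bundfuss and Dür [4] approach the problem by partitioning the simplex; see also [16]. Bomze and Eichfelder [3] test each piece by a linear program (LP) and two convex quadratic programs (QPs). If all tests fail, they split the piece at a QP solution. This is called ω-subdivision.

Their convergence result [3, Theorem 5.2] has two hypotheses. The subdivision must be *exhaustive*, meaning that the diameters of the remaining simplices tend to zero, and $\alpha_Q$ must be nonzero. They insert bisections for the sake of exhaustivity and leave the analysis without bisections open. Exhaustivity is a delicate property, as the counterexamples of Dickinson [5] show. The case $\alpha_Q=0$ is also excluded from the guarantee in [4], and the recent branch-and-bound method of [1] may end inconclusively at its prescribed tolerance.

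For concave minimization over a polytope, convergence of ω-subdivision without exhaustivity is known for conical algorithms [9,12] and for simplicial algorithms [10,11,13]. These results concern linear subproblems of a single kind. Here the subdivision points come from two different quadratic subproblems, in an arbitrary order. We borrow from [9,10] the idea of following dual solutions along a branch.

Under the normalization (1.1) below, we prove the following.

1. If $\alpha_Q\ne0$, the algorithm of [3] without bisections stops within $1+n^2(1+2\log_2\kappa)$ loops, with $\kappa$ given by (1.5). If the same QP always supplies the subdivision point, then $1+(n-1)(1+\log_2\kappa)$ loops suffice (Theorem 3.1).
2. If $\alpha_Q=0$, termination is equivalent to a rank condition. In particular, ω-subdivision finds a finite certificate whenever the three tests admit one (Theorem 4.2).
3. With an additional vertex deletion step, the algorithm terminates for every value of $\alpha_Q$ (Theorem 5.2).

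Finite copositivity tests of other kinds are known. They use recursion on the order [7,17], certificates covering all supports [6], mixed-integer programming [2], or semidefinite hierarchies [15]. Our deletion step uses the linear systems behind the criteria of Gaddum [7] and Dickinson [6]. The new point in item 3 is that this step makes the d.c. algorithm complete while preserving its rate.

Section 2 establishes linear convergence along a branch. Section 3 derives the bounds for $\alpha_Q\neq0$, treats inserted bisections, and gives a lower bound. Section 4 deals with the boundary case, Section 5 with vertex deletion, and Section 6 concludes.

### 1.2 Terminology and the algorithm

Let $n\ge2$. We write $e_i$ for the unit vectors, $e$ for their sum, and $E=ee^\top$. The standard simplex is $\Delta^s=\{x\in\mathbb R^n_+:e^\top x=1\}$. A vector $x\in\mathbb R^n_+$ is *violating* if $x^\top Qx<0$. A *zero* of $Q$ is a point $z\in\Delta^s$ with $z^\top Qz=0$.

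Fix a d.c. decomposition (d.c.d.) $Q=Q_+-Q_-$ with positive-semidefinite $Q_\pm$. Throughout, arithmetic is exact and

$$q_{ii}\ge0\ \text{ for all } i,\qquad \alpha_+:=\min_{x\in\Delta^s}x^\top Q_+x>0. \tag{1.1}$$

A negative diagonal entry settles the problem at once. The second condition can be enforced by adding $\varepsilon E$, $\varepsilon>0$, to both $Q_+$ and $Q_-$, which is the robustification of [3].

Put $A=Q_+^{1/2}$, $B=Q_-^{1/2}$, and

$$f_+(x)=\|Ax\|,\qquad f_-(x)=\|Bx\|,\qquad M=\max_i(Q_+)_{ii}.$$

By convexity and (1.1),

$$\alpha_+\le f_+^2\le M\quad\text{and}\quad f_-^2\le M\qquad\text{on }\Delta^s. \tag{1.2}$$

For nonzero $x\in\mathbb R^n_+$ we use the two normalizations $\bar x=x/e^\top x$ and $\hat x=Ax/\|Ax\|$.

A *simplex* is a set $\Delta=\operatorname{conv}(w_1,\dots,w_d)\subseteq\Delta^s$ with linearly independent vertices, where $1\le d\le n$. A vertex $w_i$ *carries* $v=\sum_j\lambda_jw_j\in\mathbb R_+\Delta$ if $\lambda_i>0$. For $\sigma\in\{+,-\}$, let $\ell^\sigma_\Delta$ be the linear function on $\mathbb R_+\Delta$ that agrees with $f_\sigma$ at the vertices. Then $\ell^\sigma_\Delta\ge f_\sigma$. Consider

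$$\mu^\sigma_\Delta=\min\{v^\top Q_+v:\ v\in\mathbb R_+\Delta,\ \ell^\sigma_\Delta(v)=1\}, \tag{1.3}$$

and fix any minimizer $v^\sigma_\Delta$. By (1.1) the minimum is attained and positive, unless $\sigma=-$ and $\ell^-_\Delta\equiv0$; in that case we set $\mu^-_\Delta=\infty$. These are the QPs (2.12) and (2.13) of [3], written so that vertices in $\ker Q_-$ are allowed.

The simplex is *accepted* if it passes at least one of the three tests of [3]:

$$f_+(y)f_-(w_i)\le w_i^\top Q_+y\ \text{ for all } i;\qquad \mu^-_\Delta\ge1;\qquad \mu^+_\Delta\ge\max_i\frac{f_-(w_i)^2}{f_+(w_i)^2}. \tag{1.4}$$

In the first test, $y$ is a nonzero vector of $\mathbb R_+\Delta$ supplied by an LP. Its choice will not matter.

**Algorithm 1** ([3], without bisections). Start with the list $\{\Delta^s\}$. In each *loop*, treat every listed simplex $\Delta$ as follows.

1. If $\Delta$ is accepted, discard it and skip steps 2 and 3.
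2. Select $v\in\{v^+_\Delta,v^-_\Delta\}$. If $v$ is violating, stop and return it.
3. For each vertex carrying $v$, put on the next list the simplex obtained by replacing that vertex with $\bar v$.

If the next list is empty, stop and declare $Q$ copositive.

The successors in step 3 cover $\Delta$. In [3], step 2 selects the vector with the smaller value of $v^\top Qv$. Our results hold for every selection rule. We call a rule *one-sided* if it always selects the same sign.

For $\eta\ne0$ define

$$\kappa(\eta)=\max\Big\{1,\ \frac{M}{|\eta|}\ln\frac{M}{\alpha_+}\Big\}, \tag{1.5}$$

$$N(\eta)=n^2\big(1+2\log_2\kappa(\eta)\big),\qquad N_1(\eta)=(n-1)\big(1+\log_2\kappa(\eta)\big).$$

## 2 Linear convergence along a branch

### 2.1 Basic ingredients

When $\mu^\sigma_\Delta$ is finite, put $m^\sigma_\Delta=\sqrt{\mu^\sigma_\Delta}$ and $u^\sigma_\Delta=\hat v^\sigma_\Delta$. The unit vector $u^\sigma_\Delta$ serves as a dual solution of (1.3).

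**Lemma 2.1** *Fix $\sigma$ and a simplex $\Delta$ with $\mu^\sigma_\Delta<\infty$. Write $m,u,v,\ell$ for the associated quantities.*

*(a) We have $u^\top Ax\ge m\ell(x)\ge mf_\sigma(x)$ on $\mathbb R_+\Delta$, with equality at every vertex carrying $v$.*

*(b) If $\Delta'\subseteq\Delta$ is a simplex with associated quantities $m'<\infty$ and $u'$, then $u^\top u'\ge m/m'$. In particular, $m'\ge m$.*

*(c) We have $\mu^+_\Delta\ge\alpha_+/M$.*

*Proof* (a) The function $f_+-m\ell$ is nonnegative on $\mathbb R_+\Delta$ and vanishes at $v$. Its derivative at $v$ in a direction $x\in\mathbb R_+\Delta$ is $u^\top Ax-m\ell(x)$, which is therefore nonnegative. This linear function of $x$ vanishes at $v$, hence at every vertex carrying $v$.

(b) At the vertices of $\Delta'$ we have $\ell'=f_\sigma\le\ell$, so $\ell'\le\ell$ on $\mathbb R_+\Delta'$. Thus $m'u^\top u'=u^\top Av'\ge m\ell'(v')=m$.

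(c) For $x\in\mathbb R_+\Delta$, (1.2) gives $f_+(x)\ge\sqrt{\alpha_+}\,e^\top x$ and $\ell^+_\Delta(x)\le\sqrt M\,e^\top x$. □

For a unit vector $u$, the set

$$G(u)=\{x\in\Delta^s:\ u^\top Ax\ge f_-(x)\}$$

is convex and contains no violating vector. These sets describe exactly what the tests can certify.

**Lemma 2.2** *For a simplex $\Delta$ the following are equivalent: (a) $\Delta$ is accepted; (b) $\Delta\subseteq G(u)$ for some unit vector $u$; (c) $\mu^-_\Delta\ge1$.*

*Proof* Assume (a). If the first test in (1.4) succeeds, all vertices lie in $G(\hat y)$. If the third succeeds, they lie in $G(u^+_\Delta)$ by Lemma 2.1(a). If $1\le\mu^-_\Delta<\infty$, they lie in $G(u^-_\Delta)$ by the same lemma. If $\mu^-_\Delta=\infty$, the third test succeeds. So (b) holds.

Under (b), $\ell^-_\Delta(x)\le u^\top Ax\le f_+(x)$ on $\mathbb R_+\Delta$, which gives (c). Finally, (c) is the second test. □

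Call a simplex *undecided* if it is not accepted and none of its vertices is violating. Every simplex subdivided by Algorithm 1 is undecided.

**Lemma 2.3** *If $\Delta$ is undecided, then $m^+_\Delta\le m^-_\Delta<1$. Each $v\in\{v^+_\Delta,v^-_\Delta\}$ satisfies*

$$f_+(v)\le m^-_\Delta\,\ell^+_\Delta(v)<\ell^+_\Delta(v) \tag{2.1}$$

*and is carried by at least two vertices.*

*Proof* No vertex is violating, so $\ell^-_\Delta\le\ell^+_\Delta$. Hence

$$m^+_\Delta=\frac{f_+(v^+_\Delta)}{\ell^+_\Delta(v^+_\Delta)}\le\frac{f_+(v^-_\Delta)}{\ell^+_\Delta(v^-_\Delta)}\le m^-_\Delta<1.$$

A vector carried by a single vertex would satisfy $f_+(v)=\ell^+_\Delta(v)$. □

For a nested sequence $\Delta_0\supseteq\Delta_1\supseteq\cdots$ of undecided simplices, we replace the subscript $\Delta_k$ by $k$. By Lemma 2.1(b), the numbers $m_k^\sigma\in(0,1)$ are nondecreasing, and

$$\|u_i^\sigma-u_j^\sigma\|^2\le2\,(1-m_i^\sigma/m_j^\sigma)\qquad(i\le j). \tag{2.2}$$

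So along an infinite sequence both $m_k^\sigma$ and $u_k^\sigma$ converge.

### 2.2 A rate depending only on the order

An *ω-chain* is a finite or infinite sequence of undecided simplices in which step $k$, from $\Delta_k$ to $\Delta_{k+1}$, has the following form. A sign $\sigma_k$ is chosen, a vertex carrying $v_k:=v_k^{\sigma_k}$ is removed, and either $\bar v_k$ or nothing is added. The last option is needed in Section 5.

The vertices of $\Delta_0$ are called *old*, and an added vertex $\bar v_k$ has *type* $\sigma_k$. This is unambiguous. Indeed, $\bar v_k$ is not an extreme point of $\Delta_k$ by Lemma 2.3, so it differs from all earlier vertices.

The key fact is that a vertex created by one QP cannot carry a later solution of the same QP until the optimal value has improved substantially.

**Lemma 2.4** *In an ω-chain, let $i<j$ and $\sigma=\sigma_i$. If $(m_j^\sigma)^2<m_i^\sigma$, then*

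$$(u_j^\sigma)^\top A\bar v_i>m_j^\sigma f_+(\bar v_i), \tag{2.3}$$

*and $\bar v_i$ is not a vertex of $\Delta_j$ carrying $v_j^\sigma$.*

*Proof* Since $\hat v_i=u_i^\sigma$, Lemma 2.1(b) gives $(u_j^\sigma)^\top\hat v_i\ge m_i^\sigma/m_j^\sigma>m_j^\sigma$. This is (2.3). A vertex $w$ carrying $v_j^\sigma$ is not violating, so Lemma 2.1(a) gives $(u_j^\sigma)^\top Aw=m_j^\sigma f_\sigma(w)\le m_j^\sigma f_+(w)$. □

It remains to show that the two QPs cannot go on removing each other's vertices.

**Theorem 2.5** *Every ω-chain satisfies*

$$\ln\frac1{\mu_k^-}\ \le\ 2^{-\lfloor k/n^2\rfloor/2}\,\ln\frac M{\alpha_+}.$$

*If all steps have the same sign, the factor $2^{-\lfloor k/n^2\rfloor/2}$ can be replaced by $2^{-\lfloor k/(n-1)\rfloor}$.*

*Proof* Put $g_k^\sigma=\ln(1/\mu_k^\sigma)$. Both sequences are nonincreasing, and $0<g_k^-\le g_k^+\le\ln(M/\alpha_+)$. Suppose that

$$g_K^+>g_0^+/2\quad\text{and}\quad g_K^->g_0^-/2. \tag{2.4}$$

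We show that $K\le n^2-1$. By (2.4), $(m_j^\sigma)^2<m_i^\sigma$ for both signs and all $i<j\le K$. Thus Lemma 2.4 applies to all such pairs. This has three consequences for $j\le K$.

(i) *No vertex of type $\sigma$ carries $v_j^\sigma$.* This is the last assertion of Lemma 2.4.

(ii) *The simplex $\Delta_j$ has an old vertex.* Otherwise, by (i), every vertex $w$ carrying $v_j^+$ has type $-$. By (2.3) it satisfies $(u_j^-)^\top Aw>m_j^-f_+(w)$. Summing with the coefficients of $v_j^+$ gives

$$m_j^+=f_+(v_j^+)\ge(u_j^-)^\top Av_j^+>m_j^-\ell_j^+(v_j^+)=m_j^-,$$

contrary to Lemma 2.3.

(iii) *If $i<j$, $\sigma_i=-$, and none of the steps $i,\dots,j-1$ removes an old vertex, then $\bar v_i$ does not carry $v_j^+$.* By (i), a vertex $w$ carrying $v_i$ is old or has type $+$. If it is old, it still belongs to $\Delta_j$, and Lemma 2.1(a) applies. If it has type $+$, then (2.3) applies, even if $w$ has since been removed. In both cases $(u_j^+)^\top Aw\ge m_j^+f_+(w)$. Summing and using (2.1), we obtain

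$$(u_j^+)^\top Av_i\ge m_j^+\ell_i^+(v_i)>m_j^+f_+(v_i).$$

A carrying vertex would give equality, so (iii) follows.

Among the steps $0,\dots,K-1$, call those removing an old vertex *major* and the others *minor*. By (ii) there are at most $n-1$ major steps.

Consider a run of consecutive minor steps preceded by exactly $r$ major steps. At its start, at most $r$ vertices are not old. Assign weight 2 to the vertices of type $-$ present at the start, weight 1 to all vertices of type $+$, and weight 0 to all other vertices. The total weight at the start is at most $2r$.

By (i) and (iii), a step of sign $+$ in this run removes weight 2 and adds weight at most 1. By (i), a step of sign $-$ removes weight 1 and adds weight 0. Hence the run has at most $2r$ steps, and

$$K\le(n-1)+\sum_{r=0}^{n-1}2r=n^2-1.$$

Every tail of an ω-chain is an ω-chain. So during any $n^2$ consecutive steps, at least one of $g^+$ and $g^-$ is halved, and therefore so is their product. The first assertion follows from $g_k^-\le(g_k^+g_k^-)^{1/2}$.

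Now let all steps have sign $\sigma$, and assume only that $g_K^\sigma>g_0^\sigma/2$. Then (i) holds for this sign. All $K$ steps are therefore major, and $v_K^\sigma$ is carried by at least two old vertices. Thus $K\le n-2$. So $g^\sigma$ is halved during any $n-1$ steps, and $g_k^-\le g_k^\sigma$ finishes the proof. □

Of the assumptions (1.1), this proof used only $\alpha_+>0$. We may therefore apply the theorem after rescaling $Q_-$.

**Corollary 2.6** *Let $\Delta_0,\dots,\Delta_k$ be an ω-chain. Suppose that either*

*(a) $\eta>0$, and every vertex $w$ occurring in the chain satisfies $w^\top Qw\ge\eta$; or*

*(b) $\eta<0$, and some $x\in\Delta_k$ satisfies $x^\top Qx\le\eta$.*

*Then $k+1\le N(\eta)$. If all steps have the same sign, then $k+1\le N_1(\eta)$.*

*Proof* Put $\theta=\exp(-|\eta|/M)$. In case (b), (1.2) gives

$$\mu_k^-\le f_+(x)^2/f_-(x)^2\le1-|\eta|/M\le\theta.$$

In case (a), every vertex satisfies $f_-(w)^2\le f_+(w)^2-\eta\le\theta f_+(w)^2$. Replace $Q_-$ by $Q_-/\theta$ and keep $Q_+$. No vertex is violating for the new matrix. The vectors $v_j^-$ are only rescaled, and each $\mu_j^-$ is multiplied by $\theta$. So the sequence is still an ω-chain, now with $\mu_k^-\le\theta$.

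In both cases Theorem 2.5 yields

$$|\eta|/M\le2^{-\lfloor k/n^2\rfloor/2}\ln(M/\alpha_+).$$

Hence $\lfloor k/n^2\rfloor\le2\log_2\kappa(\eta)$, and $k+1\le n^2(1+\lfloor k/n^2\rfloor)\le N(\eta)$. For constant sign we obtain $\lfloor k/(n-1)\rfloor\le\log_2\kappa(\eta)$ in the same way. □

## 3 Termination off the boundary

### 3.1 Pure ω-subdivision

**Theorem 3.1** *Assume (1.1) and $\alpha_Q\ne0$. For every selection rule, Algorithm 1 stops with the correct answer after at most*

$$1+n^2\big(1+2\log_2\kappa(\alpha_Q)\big)$$

*loops. For a one-sided rule, $1+(n-1)\big(1+\log_2\kappa(\alpha_Q)\big)$ loops suffice.*

*Proof* If $\alpha_Q<0$, fix a minimizer $x^*\in\Delta^s$. No accepted simplex contains $x^*$, so every list has a member containing it. The algorithm therefore cannot declare $Q$ copositive, and any answer it gives is correct.

Suppose that loop $L\ge2$ is entered. Then some simplex was subdivided in loop $L-1$, and if $\alpha_Q<0$ we can choose it to contain $x^*$. Together with its ancestors it forms an ω-chain with $L-1$ members. Apply Corollary 2.6 with $\eta=\alpha_Q$. □

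In [3], robustification with a parameter $\varepsilon>0$ is postponed until a vertex with $w^\top Q_+w<\varepsilon$ or $w^\top Q_-w<\varepsilon$ appears. If descendants inherit the new d.c.d., this happens at most once on each branch. The branch then consists of at most two ω-chains, and their bounds add. If the initial d.c.d. has $\alpha_+=0$, the first part has at most one member, because both QP solutions at the root lie in $\ker Q_+$. So this version also terminates when $\alpha_Q\ne0$.

### 3.2 Inserted bisections

The implementation in [3] bisects a longest edge at regular intervals. Its termination does not depend on whether these bisections achieve exhaustivity.

**Proposition 3.2** *Assume (1.1) and $\alpha_Q\ne0$. In some loops, let step 3 be replaced by bisection of an arbitrary edge at its midpoint, stopping if the midpoint is violating. Suppose that, for some fixed $p$, at least one of any $p$ consecutive loops uses ω-subdivision. Then the algorithm stops with the correct answer.*

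*Proof* Correctness follows as before. If the algorithm does not stop, König's lemma gives an infinite branch $(\Delta_k)$ of undecided simplices. If $\alpha_Q<0$, we choose it so that all its members contain a fixed minimizer. As in Corollary 2.6, after rescaling $Q_-$ if $\alpha_Q>0$, there is $c<1$ with $m_k^-\le c$ for all $k$.

By (2.2), the functions

$$\phi_k^\sigma(x)=(u_k^\sigma)^\top Ax-m_k^\sigma f_\sigma(x)$$

converge uniformly on $\Delta^s$ to concave functions $\phi^\sigma$. By Lemma 2.1(a), $\phi_k^\sigma$ is nonnegative on $\Delta_k$ and vanishes at the vertices carrying $v_k^\sigma$.

Put $2\gamma=m_0^+(1-c)\sqrt{\alpha_+}$. At every ω-step, Lemma 2.1(a) and (2.1) give

$$\phi_k^+(\bar v_k)\ge m_k^+\big(\ell_k^+(\bar v_k)-f_+(\bar v_k)\big)\ge2\gamma.$$

If $\sigma_k=-$, then also $\phi_k^-(\bar v_k)=f_+(\bar v_k)-m_k^-f_-(\bar v_k)\ge2\gamma$, since $\bar v_k$ is not violating.

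Let $K=p(n+1)^2$. Choose $k_0$ such that $|\phi_k^\sigma-\phi^\sigma|<\gamma3^{-K}$ on $\Delta^s$ for both signs and all $k\ge k_0$. For $0\le j\le K$, let $t_j^\sigma$ count the vertices $w$ of $\Delta_{k_0+j}$ with $\phi^\sigma(w)\ge\gamma3^{-j}$.

A bisection decreases neither count. Indeed, if it removes a counted vertex, concavity shows that the midpoint has value at least $\gamma(3^{-j}-3^{-K})/2\ge\gamma3^{-j-1}$. An ω-step never decreases $t^+$, because the new vertex is counted. An ω-step of sign $\sigma$ increases $t^\sigma$, because it replaces an uncounted vertex by a counted one.

Thus the $K$ steps include at most $n$ ω-steps of sign $+$. Each of the at most $n+1$ remaining intervals contains at most $n$ ω-steps of sign $-$. This gives fewer than $(n+1)^2$ ω-steps, a contradiction. □

### 3.3 A lower bound

Let $H$ be the Horn matrix, the $5\times5$ circulant with first row $(1,-1,1,1,-1)$. It is copositive [8]. Its eigenvalues are $1$, with eigenvector $e$, and $1\pm\sqrt5$, each of multiplicity two.

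**Proposition 3.3** *Let $n=5d\ge10$ and $0<\eta\le n^{-3}$. Take $Q=I_d\otimes(H+\eta I_5)$ with the spectral d.c.d., that is, its positive and negative parts. Then $\eta^{-1}\le\kappa(\alpha_Q)\le\eta^{-2}$. Every scheme that starts from $\Delta^s$, uses the tests (1.4), and splits a simplex into at most $n$ simplices per loop needs at least*

$$\frac{n-5}{60\log_2n}\,\log_2\kappa(\alpha_Q)$$

*loops to certify copositivity.*

*Proof* We have $\eta/n\le\alpha_Q\le\eta/2$ and $1+\eta\le M\le5$. Since $Q_+e=(1+\eta)e$, we also have $\alpha_+=(1+\eta)/n$. Together with $5n\ln(5n)\le n^3$, this gives the bounds on $\kappa$.

Write $Q_\pm=I_d\otimes R_\pm$, and let $z=e_1+e_2\in\mathbb R^5$. Then $z^\top R_+z\ge4/5$ and $z^\top R_-z=z^\top R_+z-2\eta$. For a unit vector $y\in\mathbb R^d_+$, let $x(y)\in\Delta^s$ be the rescaling of $y\otimes z$. The ratio $\rho=f_-(x(y))/f_+(x(y))$ is independent of $y$, and $1-5\eta/2\le\rho^2\le1$. Moreover, $\|\hat x(y)-\hat x(y')\|=\|y-y'\|$.

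If $x(y)\in G(u)$, then $\|\hat x(y)-u\|^2\le2(1-\rho)\le5\eta$. By Lemma 2.2, no accepted simplex contains both $x(y)$ and $x(y')$ when $\|y-y'\|\ge5\sqrt\eta$.

Let the first $d-1$ coordinates of $y$ range over the multiples of $5\sqrt\eta$ in $[0,d^{-1/2}]$. Each has at least $(5n\eta)^{-1/2}\ge\eta^{-1/6}$ possible values. So at least $\eta^{-(n-5)/30}$ accepted simplices are needed. A run of $L$ loops produces at most $n^L$ of them, and the claim follows. □

For large $\kappa$, the one-sided bound in Theorem 3.1 is therefore optimal in the worst case among these schemes, up to a factor $O(\log n)$.

## 4 The boundary case

### 4.1 An exact criterion

Let $Q$ be copositive. At a zero $z$, first-order optimality on $\mathbb R^n_+$ gives $Qz\ge0$. Hence the support of $z$ is contained in

$$J(z)=\{i:(Qz)_i=0\}.$$

The decisive condition is the following.

**(R)** For every zero $z$ of $Q$, the principal submatrix of $Q_-$ indexed by $J(z)$ has rank one.

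It holds vacuously if $\alpha_Q>0$. Neighbourhoods below are relative to $\Delta^s$.

**Lemma 4.1** *Let $Q$ be copositive and $z\in\Delta^s$.*

*(a) If $z^\top Qz>0$, then $G(\hat z)$ is a neighbourhood of $z$.*

*(b) If $z$ is a zero and $z\in G(u)$, then $u=\hat z$.*

*(c) If $z$ is a zero, then $G(\hat z)$ is a neighbourhood of $z$ if and only if the principal submatrix of $Q_-$ indexed by $J(z)$ has rank one.*

*Proof* Part (a) follows from continuity, and (b) is the equality case of the Cauchy–Schwarz inequality.

For (c), put $\tau=f_+(z)=f_-(z)>0$ and $c=Bz/\tau$. Then

$$\hat z^\top Ax-f_-(x)=\frac{z^\top Qx}{\tau}-\big(\|Bx\|-c^\top Bx\big). \tag{4.1}$$

The submatrix in question is the Gram matrix of the vectors $Be_i$, $i\in J(z)$, whose span contains the unit vector $c$. So it has rank one exactly when all these vectors lie in $\mathbb Rc$.

Suppose that $G(\hat z)$ is a neighbourhood of $z$, and let $i\in J(z)$. For small $t>0$, the point $x=(1-t)z+te_i$ lies in $G(\hat z)$ and satisfies $z^\top Qx=0$. By (4.1), $\|Bx\|\le c^\top Bx$. Hence $Bx\in\mathbb Rc$, and so $Be_i\in\mathbb Rc$.

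Conversely, assume that the rank is one, and put $P=I-cc^\top$. We have $PBe_i=0$ for $i\in J(z)$, and $(Qz)_i>0$ for all other $i$. So there is $C\ge0$ with $\|PBx\|\le Cz^\top Qx$ on $\Delta^s$. For $x$ near $z$ we have $\|Bx\|+c^\top Bx\ge\tau$ and $C^2z^\top Qx\le1$. Therefore

$$\|Bx\|-c^\top Bx=\frac{\|PBx\|^2}{\|Bx\|+c^\top Bx}\le\frac{C^2(z^\top Qx)^2}{\tau}\le\frac{z^\top Qx}{\tau},$$

and (4.1) gives $x\in G(\hat z)$. □

**Theorem 4.2** *Let $Q$ be copositive, with a fixed d.c.d. satisfying (1.1). The following are equivalent.*

*(a) Every run of Algorithm 1 stops, whatever choices are made.*

*(b) The simplex $\Delta^s$ is a finite union of accepted simplices.*

*(c) Condition (R) holds.*

*Proof* (a)⇒(b). There is no violating vector, so a finite run ends with such a cover.

(b)⇒(c). Let $z$ be a zero. The members of the cover are closed, so those containing $z$ together form a neighbourhood of $z$. By Lemmas 2.2 and 4.1(b), each of them lies in $G(\hat z)$. Now apply Lemma 4.1(c).

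(c)⇒(a). An infinite run contains an infinite ω-chain $(\Delta_k)$ by König's lemma. By Theorem 2.5, $m_k^-\to1$. By (2.2), $u_k^-$ converges to a unit vector $u$. We show that $\Delta_k\subseteq G(u)$ for large $k$, which contradicts Lemma 2.2.

First, there is $\delta>0$ such that

$$x\in\Delta^s,\quad\|\hat x-u\|<\delta\quad\Longrightarrow\quad x\in G(u). \tag{4.2}$$

Otherwise, by compactness, points outside $G(u)$ would converge to some $z\in\Delta^s$ with $\hat z=u$. This is impossible, since $G(\hat z)$ is a neighbourhood of $z$ by (R) and Lemma 4.1.

Second, a vertex $w$ that is never removed lies in $G(u)$. To see this, pass to the limit in $(u_k^-)^\top Aw\ge m_k^-f_-(w)$.

Let $m^+=\lim_k m_k^+$, and suppose first that $m^+=1$. Every $x\in\Delta_k$ satisfies $(u_k^+)^\top\hat x\ge m_k^+$. Applying this also to $\bar v_k^-$, we get

$$\|\hat x-u_k^-\|\le2\sqrt{2(1-m_k^+)}\qquad\text{for all }x\in\Delta_k.$$

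By (4.2), $\Delta_k\subseteq G(u)$ for large $k$.

Now suppose that $m^+<1$. Drop an initial part of the chain so that $(m^+)^2<m_0^+$ and $\|u_k^--u\|<\delta$ for all $k$. Old vertices and types now refer to the shortened chain. By (4.2), all vertices of type $-$ lie in $G(u)$. By Lemma 2.4, no vertex of type $+$ carries any $v_k^+$.

Choose $k_1$ such that no old vertex is removed from step $k_1$ on. For $k\ge k_1$, every vertex carrying $v_k^+$ has type $-$ or is never removed. Hence $\bar v_k^+\in G(u)$ by convexity. So all vertices added from step $k_1$ on lie in $G(u)$. Every vertex of $\Delta_{k_1}$ outside $G(u)$ is eventually removed. Again $\Delta_k\subseteq G(u)$ for large $k$. □

Together, Theorems 3.1 and 4.2 say that, under (1.1), Algorithm 1 fails to stop exactly when $Q$ is copositive and (R) fails. In that case exhaustive subdivision fails as well.

### 4.2 Examples

If $Q$ is copositive and nonsingular, every d.c.d. satisfies (1.1). Indeed, $f_+(x)=0$ with $x\in\Delta^s$ would force $f_-(x)=0$, and hence $Qx=0$.

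*Example 4.3* Let $Q$ be copositive and nonsingular with exactly one negative eigenvalue. In the spectral d.c.d., $Q_-$ has rank one and $f_-$ is positive at every zero. So (R) holds and Algorithm 1 stops. A boundary instance is the matrix of $(x_1-x_2)^2+2x_2x_3+x_3^2$, which has determinant $-1$ and the zero $(\tfrac12,\tfrac12,0)^\top$.

*Example 4.4* For the Horn matrix, $z_1=(e_1+e_2)/2$ is a zero with $Hz_1=e_4$. By cyclic symmetry, (R) would force all $4\times4$ principal submatrices of $Q_-$ to have rank one. Then the positive-semidefinite matrix $Q_-$ itself would have rank one. This is impossible, because $H$ has two negative eigenvalues. So Algorithm 1 never stops on $H$, whichever d.c.d. is fixed. This agrees with [3, Section 6.1], where the run on $H$ ends because the remaining simplices are numerically flat.

Even choosing a separate d.c.d. for each simplex does not help. Put $z_2=(e_2+e_3)/2$, so that $Hz_2=e_5$. Then $z^\top Hz'=0$ for all $z,z'$ on the segment $[z_1,z_2]$. In a finite cover, some simplex contains two distinct such points $z,z'$. Suppose it is accepted for some d.c.d. Lemmas 2.2 and 4.1(b) give $Az=\tau u$ and $Az'=\tau'u$ for a unit vector $u$, where $\tau=\|Bz\|>0$ and $\tau'=\|Bz'\|>0$. From $z^\top Hz'=0$ we get $(Bz)^\top Bz'=\tau\tau'$, so $Bz/\tau=Bz'/\tau'$. Thus $Hz/\tau=Hz'/\tau'$, which forces $z=z'$, a contradiction.

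## 5 A variant that always terminates

### 5.1 Reducible points

Example 4.4 shows that a complete algorithm needs more than the tests (1.4). Call $x\in\Delta^s$ *reducible* if the linear system

$$y\in\Delta^s,\qquad\operatorname{supp}y\subseteq\operatorname{supp}x,\qquad Qy\ge0 \tag{5.1}$$

is feasible. Systems of this kind underlie the criteria in [6,7]. The special case $y=e_i$ is the elimination of a nonnegative row, which [3] performs at the root.

Let $X$ be the set of points of $\Delta^s$ that are not reducible. Enlarging the support preserves reducibility, so $X$ is a union of faces of $\Delta^s$. Put

$$\alpha_Q^*=\min\{x^\top Qx:x\in X\},$$

with $\alpha_Q^*=\infty$ and $\kappa(\infty)=1$ if $X$ is empty. The next lemma records the standard optimality argument behind such criteria.

**Lemma 5.1** *If $\alpha_Q<0$, then $\alpha_Q^*=\alpha_Q$. If $\alpha_Q\ge0$, then $\alpha_Q^*\ge\alpha_Q$ and $\alpha_Q^*>0$. In particular, $\alpha_Q^*$ is never zero.*

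*Proof* A minimizer $x$ over $\Delta^s$ satisfies $(Qx)_i=\alpha_Q$ on its support. If $y$ solves (5.1), then $\alpha_Q=y^\top Qx=x^\top Qy\ge0$. So for $\alpha_Q<0$, all minimizers lie in $X$.

If $Q$ is copositive, every zero $z$ is reducible, with $y=z$. Hence the quadratic form is positive on the compact set $X$. □

### 5.2 The algorithm

**Algorithm 2.** If $Q$ has no negative entry, declare it copositive. Otherwise run Algorithm 1 with two changes.

- Start from $\operatorname{conv}\{e_i:\text{column }i\text{ of }Q\text{ has a negative entry}\}$ instead of $\Delta^s$.
- In step 3, check by the LP (5.1) whether $\bar v$ is reducible. If it is, omit $\bar v$ from every successor. The successors are then the facets of $\Delta$ opposite to the vertices carrying $v$.

**Theorem 5.2** *Let $Q$ be any symmetric matrix with nonnegative diagonal, and fix a d.c.d. with $\alpha_+>0$. For every selection rule, Algorithm 2 stops with the correct answer after at most*

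$$1+n^2\big(1+2\log_2\kappa(\alpha_Q^*)\big)$$

*loops. For a one-sided rule, $1+(n-1)\big(1+\log_2\kappa(\alpha_Q^*)\big)$ loops suffice. These bounds are always finite, and for $\alpha_Q\ne0$ they do not exceed those of Theorem 3.1.*

*Proof* We may assume that $Q$ has a negative entry. The vertices of the initial simplex are exactly the unit vectors in $X$, so this simplex contains $X$. By construction, every vertex generated later also lies in $X$. No vertex is violating. Hence each subdivided simplex forms an ω-chain with its ancestors.

We claim that the successors of a subdivided simplex $\Delta$ cover $\Delta\cap X$. A point $x\in\Delta\cap X$ lies in $\operatorname{conv}(\{\bar v\}\cup\{w_j:j\ne i\})$ for some $w_i$ carrying $v$. If $\bar v$ has a positive coefficient in this representation, then $\operatorname{supp}\bar v\subseteq\operatorname{supp}x$. So $\bar v$ is not reducible and is not omitted. If the coefficient is zero, omitting $\bar v$ does not lose $x$. This proves the claim.

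Suppose that $Q$ is copositive. Then no violating vector can be returned, and all vertices satisfy $w^\top Qw\ge\alpha_Q^*>0$. Corollary 2.6(a) bounds the length of every chain.

Suppose that $Q$ is not copositive. By Lemma 5.1, some $x^*\in X$ has value $\alpha_Q^*<0$. By the claim, every list has a member containing $x^*$, and this member is not accepted. So the algorithm cannot declare $Q$ copositive, and Corollary 2.6(b) bounds the length of every chain whose members contain $x^*$.

In both cases the loop count follows as in Theorem 3.1. The last assertion follows from Lemma 5.1. □

## 6 Conclusions and outlook

Under (1.1), the d.c. copositivity test needs no exhaustivity. Off the boundary of the copositive cone, its depth is logarithmic in a condition number. On the boundary, condition (R) decides termination, and vertex deletion removes this restriction.

All bounds count loops, that is, levels of the search tree. The number of simplices can still be exponential in $n$, as the proof of Proposition 3.3 shows. Rounding errors and practical performance have not been examined here. Two questions remain open: whether the factor $n^2$ can be replaced by $O(n)$ for the selection rule of [3], and whether Algorithm 1 admits an explicit depth bound for boundary matrices satisfying (R).
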